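\documentclass[leqno,a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\par\noindent\textbf{Proof:}}{\hfill$\Box$\par}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Additive average Schwarz with adapted averages: the spectral bound for scalar problems, up to a constant in 2D and a logarithm in 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the additive average Schwarz preconditioner for scalar elliptic problems with an arbitrary positive coefficient, discretized by linear elements on shape regular meshes. The method is usually made robust by adding $M$ local eigenfunctions per subdomain. We prove that the interface nodes of each subdomain can instead be split into $O(M)$ disjoint sets, depending on the coefficient, whose weighted averages do the same work. With an energy minimizing extension, these averages give the condition number bound of the locally optimal $M$ eigenfunctions, up to a constant factor in two dimensions and a factor $O(\log(M+1))$ in three. For some coefficients in three dimensions, a loss of order $\log M/\log\log M$ is unavoidable. The main step is a Poincar\'e inequality for arbitrary weighted graphs, in which the logarithm is sharp. It also shows that, for the additive two-level method with Jacobi smoothing, $O(M)$ piecewise constant coarse functions come within the same factors of the best coarse space of dimension $M$. These are existence results, and no bound on the setup cost is claimed.
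\end{abstract}

\section{Introduction}

The additive average Schwarz method of \cite{BDV} works on non-overlapping subdomains and needs no coarse grid. A coarse function is given by its interface values, and inside each subdomain it equals the average of those values. When the coefficient varies strongly near the interface, one average carries too little information, and the condition number bound involves the contrast, cf.\ \cite{DS}. Marcinkowski and Rahman \cite{MR} removed this dependence by adding local eigenfunctions to the coarse space. Yu, Dryja and Sarkis \cite{YDS} later identified an eigenvalue problem which gives the locally optimal extension of a prescribed rank. For overlapping methods, spectral coarse spaces were developed in e.g.\ \cite{GE,GenEO}.

There has been a parallel effort to obtain robustness from simpler ingredients. Examples are weighted Poincar\'e inequalities for quasi-monotone coefficients \cite{PS}, energy minimization under prescribed weighted averages \cite{SVZ}, the non-spectral enrichment of \cite{GLR}, and the frugal constraints of \cite{HKLW}. The same two approaches appear in algebraic multigrid, where the optimal coarse space is spanned by eigenvectors \cite{XZ}, while the simplest one consists of piecewise constants \cite{NN}. Averages are natural when the coefficient has a few well separated inclusions. A general coefficient has no distinguished inclusions and no gap in its spectrum, and it is then unclear how much is lost by using averages.

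The purpose of this paper is to determine this loss. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of a weighted $\ell^2$ norm with respect to the energy $\cE$ of a connected weighted graph. We prove that for each $M\ge1$ there is a partition into $O(M)$ sets $S$ such that
\begin{equation}\label{eq:intro}
 \sum_S\sum_{x\in S}\omega_x\,(u(x)-\overline u_S)^2\le C\,\beta\,\mu_{M+1}\,\cE(u)\qquad\text{for all }u.
\end{equation}
Here $\omega_x$ are the weights of the norm, $\overline u_S$ is the weighted average, and $C$ is an absolute constant. The factor $\beta$ is $1$ for planar graphs and $\log_2(M+1)$ in general. Conversely, by the min-max principle, no partition into $m$ sets has a constant below $\mu_{m+1}$. We derive from (\ref{eq:intro}) bounds for the average Schwarz method and for plain aggregation, and we show that the logarithm in (\ref{eq:intro}) is necessary for finite elements in three dimensions.

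The closest earlier result known to us is the step function approximation of Kwok, Lau, Lee, Oveis Gharan and Trevisan \cite{KLLOT}. It approximates one function $u$ by a function with $O(M)$ values, with squared error $O(\mu_{M+1}\cE(u))$. That partition depends on $u$, so it does not define a coarse space, and the common refinement of such partitions for $M$ eigenfunctions may have exponentially many sets. The structure theorem of spectral clustering \cite{PSZ} does give a single partition, but under a gap assumption. The higher order Cheeger inequalities \cite{LOT} go in the other direction, producing disjointly supported functions of small energy from small eigenvalues.

Our proof has two steps. The first gives (\ref{eq:intro}) summed over any given finite family of functions. It combines radii from facility location \cite{MP,BCIS} with localization in the spirit of \cite{LOT}. The second step produces one partition for all functions. It is a merge and split argument, similar to local search for clustering \cite{Kan}, applied to the barrier function of \cite{BSS} and followed by the theorem of \cite{MSS}. The construction uses the eigenfunctions, its constants are large, and its sets need not be connected, except on the boundary of a planar subdomain, where we obtain arcs. It shows what averages can achieve, and is not proposed as a practical setup procedure.

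We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on the shape regularity of the mesh, and $x\asymp y$ if $x\lesssim y\lesssim x$. In statements about graphs the constants are absolute.

Sections~\ref{sec:problem}--\ref{sec:coarse} describe the discrete problem, the Schwarz method and the coarse space. The condition number bound and (\ref{eq:intro}) are proved in Section~\ref{sec:bound}. Section~\ref{sec:agg} treats piecewise constant coarse spaces, and Section~\ref{sec:lower} contains the lower bounds.

\section{Discrete problem}\label{sec:problem}

Let $\Omega\subset\RR^d$, $d\in\{2,3\}$, be a bounded polygonal or polyhedral domain with a shape regular simplicial mesh $T_h$. Let $V^h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$, with nodal basis $\{\phi_x\}$. Given $f\in L^2(\Omega)$, we look for $u_h^*\in V^h$ with
\[
 a(u_h^*,v):=\int_\Omega\alpha\,\nabla u_h^*\cdot\nabla v\,dx=\int_\Omega fv\,dx\qquad\forall v\in V^h .
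\]
The scalar coefficient enters only through its element averages $\alpha_\tau$, which are arbitrary positive numbers.

The domain is divided into non-overlapping connected subdomains $\Omega_1,\dots,\Omega_N$, each made of elements. Their shapes and sizes are arbitrary. We denote by $\Omega_{k,h}$ the set of nodes inside $\Omega_k$, by $\Gamma_{k,h}$ the set of nodes on $\partial\Omega_k\setminus\partial\Omega$, and by $\Gamma_h$ the union of the $\Gamma_{k,h}$. Let $V^h(\Omega_k)$ consist of the restrictions of functions in $V^h$ to $\overline\Omega_k$, and let $a_k$ be the part of $a$ belonging to $\Omega_k$.

For an edge $xy$ of an element in $\overline\Omega_k$, put $w_{xy}=\sum_\tau\alpha_\tau(\operatorname{diam}\tau)^{d-2}$, the sum being over the elements in $\overline\Omega_k$ that contain this edge. Scaling on each element gives
\begin{equation}\label{eq:graph}
 a_k(u,u)\asymp\cE_k(u):=\sum_{xy}w_{xy}\,(u(x)-u(y))^2 .
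\end{equation}
The graph of these edges is connected, and it is planar if $d=2$.

\section{Additive Schwarz method}\label{sec:schwarz}

The local spaces are $V_k=\operatorname{span}\{\phi_x:x\in\Omega_{k,h}\}$, $k=1,\dots,N$. The coarse space $V_0$ is defined in the next section. With $P_k$ the $a$-orthogonal projection onto $V_k$, the preconditioned operator is
\begin{equation}\label{eq:P}
 P=P_0+\sum_{k=1}^NP_k ,
\end{equation}
and $\kappa(P)$ is the ratio of its extreme eigenvalues. For any family of subspaces whose sum is $V^h$, one has, cf.\ \cite[Chapter~2]{TW},
\begin{equation}\label{eq:lions}
 a(P^{-1}u,u)=\min\Big\{\sum_{k}a(u_k,u_k):\ u=\sum_{k}u_k,\ u_k\in V_k\Big\}.
\end{equation}

\section{Coarse space and interpolation operator}\label{sec:coarse}

Fix a subdomain $\Omega_k$. The weight of an interface node is its total coupling to the interior:
\[
 \omega_x=\sum_{y\in\Omega_{k,h}}w_{xy}\quad(x\in\Gamma_{k,h}),\qquad
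 \|u\|_k^2=\sum_{x\in\Gamma_{k,h}}\omega_xu(x)^2 .
\]
Let $Y_k$ be the set of nodes of positive weight. To avoid a trivial case we assume that it is not empty. Let $u^\partial$ be the function equal to $u$ on $\partial\Omega_k$ and to zero on $\Omega_{k,h}$. Its energy $\cE_k(u^\partial)$ is $\|u\|_k^2$ plus the terms of $\cE_k(u)$ with both nodes on $\partial\Omega_k$. Hence
\begin{equation}\label{eq:zero}
 \|u\|_k^2\le\cE_k(u^\partial)\le\|u\|_k^2+\cE_k(u).
\end{equation}

For a partition $\cS_k$ of $Y_k$ and $S\in\cS_k$, we set
\begin{equation}\label{eq:var}
 \overline u_S=\frac{\sum_{x\in S}\omega_xu(x)}{\sum_{x\in S}\omega_x},\qquad
 \Var_{\cS_k}(u)=\sum_{S\in\cS_k}\sum_{x\in S}\omega_x\,(u(x)-\overline u_S)^2 .
\end{equation}
Let $\Pi_ku$ be the function of least $a_k$-energy in $V^h(\Omega_k)$ that has the same averages as $u$, as in \cite{SVZ}. It is unique, it depends linearly on the averages, and it is $a_k$-orthogonal to $u-\Pi_ku$. The interpolation operator and the coarse space are
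\begin{equation}\label{eq:I0}
 I_0u(x)=\begin{cases}u(x),&x\in\Gamma_h,\\ \Pi_ku(x),&x\in\Omega_{k,h},\end{cases}
 \qquad V_0=I_0V^h .
\end{equation}
A function in $V_0$ is determined by its interface values, so $V^h=V_0\oplus V_1\oplus\dots\oplus V_N$. If $\cS_k$ has one set and $\Omega_k$ does not touch $\partial\Omega$, then $\Pi_ku$ is a constant, and we recover the classical method with a weighted average.

We compare this method with spectral methods through the following numbers. For $M\ge1$, let $\mu^k_{M+1}$ be the least $\mu$ such that
\begin{equation}\label{eq:mu}
 \|u\|_k^2\le\mu\,a_k(u,u)
\end{equation}
holds on some subspace of $V^h(\Omega_k)$ of codimension at most $M$. This is the $(M+1)$-th largest eigenvalue of $\|\cdot\|_k^2$ with respect to $a_k$. The constants, if present, count with eigenvalue $\infty$.

\begin{remark}\label{rem:opt}
No extension of rank $M$ has a local stability constant of smaller order than $\mu^k_{M+1}$. Indeed, let $J$ be a linear operator on $V^h(\Omega_k)$ which preserves boundary values, whose interior values lie in a space of dimension $M$, and which satisfies $a_k(Ju,Ju)\le C_Ja_k(u,u)$. Then $Ju=u^\partial$ on a subspace of codimension at most $M$, and (\ref{eq:zero}) gives $\mu^k_{M+1}\lesssim C_J$.

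In particular, in the setting of \cite{MR}, the SUBD operator with $M$ eigenfunctions has rank at most $M+1$, and its estimate gives $\mu^k_{M+2}\lesssim\lambda_{M+1}^{k,\mathrm{SUBD}}H/h$. Also by (\ref{eq:zero}), the reciprocal of the $(M+1)$-th smallest eigenvalue of \cite[(3.1)]{YDS} is of the order $1+\mu^k_{M+1}$.
\end{remark}

\section{Condition number bound}\label{sec:bound}

Put $\beta_2(M)=1$ and $\beta_3(M)=\log_2(M+1)$.

\begin{theorem}\label{thm:cond}
There is an absolute constant $C$ with the following property. For every coefficient and all integers $M_k\ge1$, there are partitions $\cS_k$ of $Y_k$ into at most $CM_k$ sets such that the operator (\ref{eq:P}) with the coarse space (\ref{eq:I0}) satisfies
\[
 \Big(1+\max_k\beta_d(M_k)\,\mu^k_{M_k+1}\Big)^{-1}a(u,u)\lesssim a(Pu,u)\le2\,a(u,u)\qquad\forall u\in V^h .
\]
The partition $\cS_k$ depends only on $M_k$ and the data in $\Omega_k$. If $d=2$, $\Omega_k$ is a simple polygon, and $\partial\Omega_k\cap\partial\Omega$ is empty or connected, then the sets of $\cS_k$ can be taken to be the intersections of $Y_k$ with disjoint arcs of $\partial\Omega_k$.
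\end{theorem}

\begin{proof}
The spaces $V_1,\dots,V_N$ are mutually $a$-orthogonal, so $P$ is a sum of two orthogonal projections. This gives the upper bound. The lower bound follows from (\ref{eq:lions}) and the stable splitting of Lemma~\ref{lem:split} below.
\end{proof}

\medskip
The splitting comes from a theorem on graphs. A \emph{network} consists of a finite connected graph with node set $\cN$ and edge weights $w_{xy}>0$, a possibly empty set $Z\subset\cN$ of grounded nodes, and node weights $\omega_x\ge0$ which vanish on $Z$ but not everywhere. We put
\[
 X=\{u\in\RR^{\cN}:u=0\text{ on }Z\},\qquad Y=\{x:\omega_x>0\},
\]
\[
 \cE(u)=\sum_{xy}w_{xy}|u(x)-u(y)|^2,\qquad\|u\|^2=\sum_x\omega_x|u(x)|^2 .
\]
The last two formulas are also used for maps into a Euclidean space, and $\omega(S)$ is the total weight of a set $S$. We define $\Var_\cS$ as in (\ref{eq:var}), and $\mu_{M+1}$ as in (\ref{eq:mu}) with $X$ and $\cE$ in place of $V^h(\Omega_k)$ and $a_k$.

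\begin{theorem}\label{thm:net}
Consider a network and an integer $M\ge1$. Let $\beta=1$ if the graph is planar, and $\beta=\log_2(M+1)$ otherwise. There is a partition $\cS$ of $Y$ into at most $CM$ sets such that
\[
 \Var_\cS(u)\le C\beta\,\mu_{M+1}\,\cE(u)\qquad\forall u\in X,
\]
where $C$ is an absolute constant.

Suppose in addition that the graph is embedded in a closed disc whose boundary is a cycle of the graph containing $Y$, and that $Z$ is empty or a path in this cycle. Then the sets can be taken to be the intersections of $Y$ with disjoint arcs of the cycle.
\end{theorem}

We prepare the proof with three lemmas. Write $\mu=\mu_{M+1}$, and fix a subspace $X'\subset X$ of codimension at most $M$ on which $\|u\|^2\le\mu\cE(u)$. If $\mu=0$, then $Y$ has at most $M$ nodes, and the partition into singletons proves the theorem. We therefore assume $\mu>0$.

\subsection*{A spectral estimate}

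\begin{lemma}\label{lem:trace}
Let $\Phi$ map $\cN$ into a Euclidean space, with $\Phi=0$ on $Z$. Suppose that $|\sum_x\omega_xg(x)\Phi(x)|^2\le B\|g\|^2$ for all $g\in\RR^\cN$. Then
\[
 \|\Phi\|^2\le MB+\mu\,\cE(\Phi).
\]
\end{lemma}

\begin{proof}
Let $u_\xi=\xi\cdot\Phi\in X$. For a unit vector $\xi$ we have $\|u_\xi\|^2=\xi\cdot\sum_x\omega_xu_\xi(x)\Phi(x)\le B^{1/2}\|u_\xi\|$, so $\|u_\xi\|^2\le B$. The space $\{\xi:u_\xi\in X'\}$ has codimension at most $M$. Choose an orthonormal basis with at most $M$ vectors outside this space. Use the bound $B$ for those vectors and the bound $\mu\cE(u_\xi)$ for the others, and add.
\end{proof}

\subsection*{A clustering estimate}

Let $F:\cN\to\RR^n$ vanish on $Z$. If the graph is planar, let $\rho$ be the shortest path pseudometric for the edge lengths $|F(x)-F(y)|$. Otherwise let $\rho(x,y)=|F(x)-F(y)|$. In both cases $|F(x)-F(y)|\le\rho(x,y)$, with equality on edges. The distance to the empty set is $\infty$.

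In the planar case we use the padded decomposition theorem of Klein, Plotkin and Rao \cite{KPR}, in the following form, cf.\ \cite{Rao} and \cite[Section~2]{LOT}. \emph{There is an absolute constant $\gamma>0$ such that, for every shortest path metric $\rho$ of a planar graph and every $\Delta>0$, there is a random partition of the nodes into sets of $\rho$-diameter at most $\Delta$, in which each node has distance at least $\gamma\Delta$ from the complement of its own set with probability at least $1/2$.} Edges of length zero are handled by contracting them.

\begin{lemma}\label{lem:cluster}
There is a set $U\subset\cN$ with $\#U\lesssim M$ such that
\[
 \sum_x\omega_x\,\rho(x,U\cup Z)^2\lesssim\beta\mu\,\cE(F).
\]
\end{lemma}

\begin{proof}
If $\cE(F)=0$, one node suffices. Otherwise put $\delta=\beta\mu\cE(F)/M$. Let $r(x)$ be the largest $t>0$ with $t^2\,\omega(\{y:\rho(x,y)<t\})\le\delta$. Then
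\begin{equation}\label{eq:radius}
 r(x)^2\,\omega(\{y:\rho(x,y)<r(x)\})\le\delta\le r(x)^2\,\omega(\{y:\rho(x,y)\le r(x)\}).
\end{equation}
Inclusion of balls gives $r(y)\ge r(x)-\rho(x,y)$. Thus $s(x)=\min\{r(x),\rho(x,Z)\}$ is $1$-Lipschitz, and it vanishes on $Z$. We first prove
\begin{equation}\label{eq:s}
 \|s\|^2\lesssim M\delta .
\end{equation}

\emph{Step 1: one scale.} Put $\eta=1/(192M)$ and $\cN_i=\{x:2^i\le s(x)<2^{i+1}\}$ for $i\in\mathbb Z$. We claim that there are maps $\varphi_i$ from $\cN$ into Euclidean spaces, and a number $\Lambda\lesssim\beta$, such that
\begin{itemize}
\item[(a)] $|\varphi_i|\le1$ and $\sum_{x\in\cN_i}\omega_x|\varphi_i(x)|^2\ge\omega(\cN_i)/2$;
\item[(b)] $|\varphi_i(x)-\varphi_i(y)|^2\le\Lambda\,4^{-i}\rho(x,y)^2$;
\item[(c)] $|\varphi_i(x)\cdot\varphi_i(y)|\le\eta$ whenever $\rho(x,y)>2^{i-1}$.
\end{itemize}
In the non-planar case $\rho$ is Euclidean, so its Gaussian kernels are positive semidefinite. Hence there are unit vectors with
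\[
 \varphi_i(x)\cdot\varphi_i(y)=\exp\big(-4^{1-i}\ln(1/\eta)\,\rho(x,y)^2\big).
\]
They satisfy (a)--(c) with $\Lambda=8\ln(1/\eta)$, since $2-2e^{-t}\le2t$.

In the planar case, apply the padded decomposition theorem with $\Delta=2^{i-1}$. Choose an outcome in which the nodes at distance at least $\gamma\Delta$ from the complement of their set carry at least half of $\omega(\cN_i)$. Give the sets $S$ orthonormal vectors $e_S$, and put
\[
 \varphi_i(x)=\min\{1,\rho(x,\cN\setminus S)/(\gamma\Delta)\}\,e_S\qquad(x\in S).
\]
Then (a) and (c) hold. The scalar factor is Lipschitz with constant $1/(\gamma\Delta)$ on each set, and for $x,y$ in different sets both factors are at most $\rho(x,y)/(\gamma\Delta)$. So (b) holds with $\Lambda=8/\gamma^2$.

\emph{Step 2: all scales.} Define
\[
 \psi_i=\max\big\{0,\ \min\{s-2^{i-1},\,2^{i-1},\,2^{i+2}-s\}\big\},\qquad\Phi=\bigoplus_i\psi_i\varphi_i .
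\]
The function $\psi_i$ is $1$-Lipschitz, is at most $\min\{s,2^{i-1}\}$, and equals $2^{i-1}$ on $\cN_i$. It is positive only where $2^{i-1}<s<2^{i+2}$. So at most three of the $\psi_i$ are nonzero at any node, and $\Phi=0$ on $Z$. By (a),
\[
 \|\Phi\|^2\ge\sum_i4^{i-1}\omega(\cN_i)/2\ge\|s\|^2/32 .
\]
At most six indices contribute to $|\Phi(x)-\Phi(y)|^2$, and by (b) each contributes at most $(2+\Lambda/2)\rho(x,y)^2$. Hence $\cE(\Phi)\le(12+3\Lambda)\cE(F)$.

Next, expand the square and use
$2|g(x)g(y)|\psi_i(x)\psi_i(y)\le g(x)^2\psi_i(y)^2+g(y)^2\psi_i(x)^2$
on the support of $\psi_i$. This gives
\[
 \Big|\sum_x\omega_xg(x)\Phi(x)\Big|^2\le\sum_i\sum_{x:\,\psi_i(x)>0}\omega_xg(x)^2\sum_y\omega_y\psi_i(y)^2\,|\varphi_i(x)\cdot\varphi_i(y)| .
\]
If $\psi_i(x)>0$, then $2^{i-1}<r(x)$. By (\ref{eq:radius}), the nodes $y$ with $\rho(x,y)\le2^{i-1}$ therefore contribute at most $\delta$ to the inner sum. By (c), the others contribute at most $\eta\|s\|^2$. So Lemma~\ref{lem:trace} applies with $B=3(\delta+\eta\|s\|^2)$, and
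\[
 \|s\|^2/32\le3M\delta+\|s\|^2/64+(12+3\Lambda)\mu\,\cE(F).
\]
This proves (\ref{eq:s}).

\emph{Step 3: the centers.} Call $x$ \emph{far} if $\rho(x,Z)\ge2r(x)$. Following \cite{MP}, visit the far nodes in order of increasing $r$, and add $x$ to $U$ unless $U$ already has a node at distance at most $2r(x)$. Every node, far or not, then satisfies $\rho(x,U\cup Z)\le2s(x)$. Together with (\ref{eq:s}) this gives the required estimate.

It remains to count the centers. The closed balls of radius $r(c)$ around the nodes $c\in U$ are disjoint. Let $y$ lie in the ball of $c$, so that $\rho(y,Z)\ge r(c)$. Suppose $r(y)<r(c)/2$. Then $y$ is far and is visited before $c$. After that visit $U$ contains a node within $2r(y)<r(c)$ of $y$, hence within $2r(c)$ of $c$, and $c$ would have been rejected. Thus $s\ge r(c)/2$ on the ball. By (\ref{eq:radius}), each ball contributes at least $\delta/4$ to $\|s\|^2$, and (\ref{eq:s}) gives $\#U\lesssim M$.
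\end{proof}

\subsection*{One partition for all functions}

Let $F:Y\to\RR^n$. For a nonzero function $\chi:Y\to[0,1]$, define its mass, mean and scatter matrix by
\[
 |\chi|=\sum_x\omega_x\chi(x),\qquad c(\chi)=\frac1{|\chi|}\sum_x\omega_x\chi(x)F(x),
\]
\[
 A(\chi)=\sum_x\omega_x\chi(x)\,(F(x)-c(\chi))(F(x)-c(\chi))^T ,
\]
and put $A(0)=0$. Replacing $c(\chi)$ in the last formula by another point adds a positive semidefinite matrix. A direct computation gives
\begin{equation}\label{eq:merge}
 A(\chi+\chi')=A(\chi)+A(\chi')+zz^T,\quad z=\Big(\frac{|\chi||\chi'|}{|\chi|+|\chi'|}\Big)^{1/2}\big(c(\chi)-c(\chi')\big).
\end{equation}
For a partition $\cS$ we write $A_S=A(1_S)$ and $A(\cS)=\sum_{S\in\cS}A_S$, so that $\xi^TA(\cS)\xi=\Var_\cS(\xi\cdot F)$. The symbol $\preceq$ denotes the order of symmetric matrices.

We need the theorem of Marcus, Spielman and Srivastava \cite[Theorem~1.4]{MSS}. \emph{If $v_x$ are finitely many independent random vectors with finite support, $\sum_x\EE\,v_xv_x^T=I$, and $\EE|v_x|^2\le\varepsilon$ for all $x$, then $\sum_xv_xv_x^T\preceq(1+\sqrt\varepsilon)^2I$ with positive probability.} It remains true under the hypothesis $\sum_x\EE\,v_xv_x^T\preceq I$, as one sees by adding short deterministic vectors.

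\begin{lemma}\label{lem:round}
Let $m,n\ge1$ and $\sigma>0$. Suppose that for each positive semidefinite $n\times n$ matrix $W$ there is a partition $\cS$ of $Y$ into at most $m$ sets with $\tr(WA(\cS))\le\sigma\tr W$. Then there is a partition $\cS^*$ into at most $1301(m+n)$ sets with $A(\cS^*)\preceq192\,\sigma I$.
\end{lemma}

\begin{proof}
Let $K=1300(m+n)$. A \emph{soft partition} is a family $\chi_1,\dots,\chi_K$ of nonnegative functions on $Y$ with sum one, and its matrix is $A=\sum_jA(\chi_j)$. We first find a soft partition with $A\preceq48\sigma I$.

\emph{Step 1: the barrier.} On symmetric matrices $A\prec I$, the function $\Psi(A)=\tr(I-A)^{-1}$ is convex and increasing. For $A\succeq0$, $A\ne0$, let $b(A)$ be the unique $b>\lambda_{\max}(A)$ with $\Psi(A/b)=2n$, and put $b(0)=0$. Then $b(A)\le2\lambda_{\max}(A)$, and $b$ is continuous. The matrix $A$ depends continuously on the soft partition, so by compactness some soft partition minimizes $b(A)$.

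Suppose that the minimum exceeds $48\sigma$. After scaling $F$ and $\sigma$, we have $b(A)=1$ and $\sigma<1/48$. Put $R=(I-A)^{-1}$ and $T=\tr R^2$. Since $\tr R=2n$ and $RA=R-I$,
\begin{equation}\label{eq:R}
 T\ge4n,\qquad\tr(RA)=n,\qquad\tr(R^2A)=T-2n\ge T/2 .
\end{equation}
For $G\succeq0$ with $\tr(RG)\le1/2$, we have $A+G\prec I$ and
\begin{equation}\label{eq:barrier}
 \Psi(A+G)\le2n+2\tr(R^2G),\qquad\Psi(A-G)\le2n-\tfrac23\tr(R^2G).
\end{equation}
To see this, write $(I-A\mp G)^{-1}=R^{1/2}(I\mp R^{1/2}GR^{1/2})^{-1}R^{1/2}$. The eigenvalues $t$ of $R^{1/2}GR^{1/2}$ lie in $[0,1/2]$, where $(1-t)^{-1}\le1+2t$ and $(1+t)^{-1}\le1-2t/3$.

Let $W=R^2/T+R/(2n)$, so that $\tr W=2$. By hypothesis there is a partition $\cS$ into at most $m$ sets with
\begin{equation}\label{eq:comp}
 \tr(WA(\cS))\le1/24 .
\end{equation}
We shall use $\cS$ to merge two members of the soft partition at a small cost, and then to introduce a new member with a larger gain.

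\emph{Step 2: merging.} We claim that there is a soft partition $(\chi'_j)$ with $K-1$ members and matrix $A+zz^T$, where $z^TWz\le20/K$. If some $\chi_j$ is zero, we delete it and take $z=0$.

Otherwise write $|v|_W^2=v^TWv$ and $c_j=c(\chi_j)$. Let $p_j$ be a point nearest to $c_j$ in this norm among the means $c(1_S)$, $S\in\cS$, and put $\epsilon_j=|\chi_j|\,|c_j-p_j|_W^2$. For $x\in S$,
\[
 |c_j-p_j|_W^2\le2|c_j-F(x)|_W^2+2|F(x)-c(1_S)|_W^2 .
\]
Multiplying by $\omega_x\chi_j(x)$ and summing gives $\sum_j\epsilon_j\le2\tr(WA)+2\tr(WA(\cS))<5$. Hence at least $K/2$ indices have $\epsilon_j\le10/K$. As $K/2>m$, two of them, $i$ and $j$, have $p_i=p_j$. Replace $\chi_i$ and $\chi_j$ by their sum. The vector $z$ in (\ref{eq:merge}) satisfies
\[
 z^TWz=\min_{p\in\RR^n}\big(|\chi_i|\,|c_i-p|_W^2+|\chi_j|\,|c_j-p|_W^2\big)\le\epsilon_i+\epsilon_j\le20/K .
\]
This proves the claim. By the definition of $W$,
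\begin{equation}\label{eq:z}
 z^TR^2z\le20T/K,\qquad z^TRz\le40n/K\le1/6 .
\end{equation}

\emph{Step 3: splitting.} For $S\in\cS$, let
\[
 G_S=\sum_{x\in S}\sum_j\omega_x\chi_j'(x)\,(F(x)-c(\chi_j'))(F(x)-c(\chi_j'))^T ,
\]
where zero members are omitted. Then $\sum_SG_S=A+zz^T$. For $0<t\le1$, the functions $(1-t1_S)\chi_j'$ together with $t1_S$ form a soft partition with $K$ members. Evaluating its matrix $A''$ with the old means, we obtain
\begin{equation}\label{eq:new}
 A''\preceq A+zz^T-tG_S+tA_S .
\end{equation}
Define
\[
 g_S=\tfrac23\tr(R^2G_S)-2\tr(R^2A_S),\qquad q_S=1+6\tr(RG_S)+6\tr(RA_S).
\]
By (\ref{eq:R}), (\ref{eq:comp}) and (\ref{eq:z}),
\[
 \sum_Sg_S\ge\frac T3-\frac T{12}=\frac T4,\qquad\sum_Sq_S\le m+6n+1+\frac n2\le8(m+n).
\]
So some $S$ has $g_S/q_S\ge T/(32(m+n))$. Fix this set and take $t=1/q_S$.

The right hand side of (\ref{eq:new}) is the mean of $A+3zz^T$, $A-3tG_S$ and $A+3tA_S$. By (\ref{eq:z}) and the choice of $t$, the estimate (\ref{eq:barrier}) applies to all three. Hence $A''\prec I$, and by convexity and monotonicity
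\[
 \Psi(A'')\le2n+2z^TR^2z-tg_S\le2n+\frac{40T}K-\frac T{32(m+n)}<2n .
\]
Thus $b(A'')<1$, which contradicts minimality. Therefore the minimizing soft partition satisfies $A\preceq48\sigma I$, in the original scaling.

\emph{Step 4: rounding.} Assign each $x\in Y$ independently to an index $j(x)$, chosen with probabilities $\chi_j(x)$. Put
\[
 v_x=\big(\omega_x/(48\sigma)\big)^{1/2}\big(F(x)-c(\chi_{j(x)})\big).
\]
Then $\sum_x\EE\,v_xv_x^T\preceq I$. Taking traces, at most $n$ nodes have $\EE|v_x|^2>1$. We make these nodes singletons, whose scatter is zero. For the other nodes, the theorem of \cite{MSS} gives an assignment with $\sum_xv_xv_x^T\preceq4I$. Group them by $j(x)$. Passing from $c(\chi_j)$ to the actual mean of each group can only decrease the matrix. This gives at most $K+n$ sets with $A(\cS^*)\preceq192\,\sigma I$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:net}}

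Let $X_0$ be the kernel of $\cE$ in $X$. It consists of the constants if $Z=\emptyset$, and is zero otherwise. On $X/X_0$ the energy defines an inner product. Choose $f_1,\dots,f_n\in X$, $n\le M$, whose classes form an orthonormal basis of the orthogonal complement of the image of $X'$. Put $F=(f_1,\dots,f_n)^T$. Every $u\in X$ can be written as
\[
 u=u_0+\xi\cdot F+u',\qquad u_0\in X_0,\quad u'\in X',\quad\cE(u)=|\xi|^2+\cE(u').
\]
Since $\Var_\cS(u')\le\|u'\|^2$, every partition satisfies
\begin{equation}\label{eq:reduce}
 \Var_\cS(u)\le2\,\xi^TA(\cS)\xi+2\mu\,\cE(u').
\end{equation}
If $n=0$, one set suffices.

Otherwise let $W\succeq0$, and apply Lemma~\ref{lem:cluster} to $W^{1/2}F$, whose energy is $\tr W$. Assign each node to a nearest point of $U\cup Z$, and put all nodes assigned to $Z$ into one set. Since $F=0$ on $Z$, this gives a partition of $Y$ into at most $m$ sets with
\begin{equation}\label{eq:hyp}
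 \tr(WA(\cS))\le\sum_x\omega_x\,\rho(x,U\cup Z)^2\le\sigma\tr W ,
\end{equation}
where $m\lesssim M$ and $\sigma\lesssim\beta\mu$ do not depend on $W$. Lemma~\ref{lem:round} and (\ref{eq:reduce}) now prove the first assertion.

For the second assertion, make the assignment by a shortest path forest rooted at $U\cup Z$. The resulting subsets of $\cN$ are connected, because $Z$ is connected or empty. Number the nodes of the boundary cycle consecutively, and label each by its subset. Disjoint connected subgraphs of a disc cannot interlace on its boundary, so the sequence of labels has no subsequence $a,b,a,b$ with $a\ne b$. Such a sequence on $m$ symbols has at most $2m-1$ maximal constant runs \cite{DSch}. By (\ref{eq:merge}), refining a partition decreases its matrix. So (\ref{eq:hyp}) holds for a partition into arcs, obtained from at most $2m$ cuts of the numbered sequence.

Apply the minimax theorem to probability distributions on these partitions and to matrices $W\succeq0$ of trace one. It gives a random partition $\cS$ into arcs, with at most $2m$ cuts and $\EE A(\cS)\preceq\sigma I$. Let $g(x)\in[0,2m]$ be the expected number of cuts before $x$. The sets
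\[
 J_j=\{x:\ j/2\le g(x)<(j+1)/2\},\qquad j=0,\dots,4m,
\]
are arcs, and each is cut by $\cS$ with probability less than $1/2$. By (\ref{eq:merge}), the sum of $A_{J_j\cap Y}$ over the uncut arcs is at most $A(\cS)$. Taking expectations gives $\sum_jA_{J_j\cap Y}\preceq2\sigma I$, and (\ref{eq:reduce}) completes the proof.\hfill$\Box$

\subsection*{Stability of the coarse interpolation operator}

Each subdomain is a network, with the energy (\ref{eq:graph}), the weights of Section~\ref{sec:coarse} extended by zero, and the nodes on $\partial\Omega$ grounded. Let $\cS_k$ be the partition given by Theorem~\ref{thm:net} for $M=M_k$. Under the additional hypotheses in Theorem~\ref{thm:cond}, we take the partition into arcs.

\begin{lemma}[Stable splitting]\label{lem:split}
For $u\in V^h$, let $u_0=I_0u$, and let $u_k\in V_k$ agree with $u-u_0$ on $\Omega_k$. Then $u=\sum_{k=0}^Nu_k$ and
\[
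 \sum_{k=0}^Na(u_k,u_k)\lesssim\Big(1+\max_k\beta_d(M_k)\,\mu^k_{M_k+1}\Big)a(u,u).
\]
\end{lemma}

\begin{proof}
On $\overline\Omega_k$ put $v=u-\Pi_ku$, so that $u_0=\Pi_ku+v^\partial$. By orthogonality, both $\Pi_ku$ and $v$ have energy at most $a_k(u,u)$. All averages of $v$ vanish. Hence Theorem~\ref{thm:net} and (\ref{eq:graph}) give
\[
 \|v\|_k^2=\Var_{\cS_k}(v)\lesssim\beta_d(M_k)\,\mu^k_{M_k+1}\,a_k(u,u).
\]
By (\ref{eq:zero}), $a_k(u_0,u_0)\lesssim(1+\beta_d(M_k)\mu^k_{M_k+1})\,a_k(u,u)$. The triangle inequality gives the same bound for $a(u_k,u_k)$. It remains to sum over $k$.
\end{proof}

\section{Piecewise constant coarse spaces}\label{sec:agg}

The comparison in Remark~\ref{rem:opt} concerns local stability constants. With pointwise smoothing, Theorem~\ref{thm:net} compares the actual condition numbers, and no energy minimization is needed. For a subspace $V_c\subset V^h$, let
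\[
 P(V_c)=P_c+\sum_xP_x ,
\]
where $P_c$ and $P_x$ are the $a$-orthogonal projections onto $V_c$ and $\operatorname{span}\{\phi_x\}$. For a partition $\cS$ of the nodes inside $\Omega$, the plain aggregation space is $V_\cS=\operatorname{span}\{\sum_{x\in S}\phi_x:S\in\cS\}$.

\begin{theorem}\label{thm:agg}
For every coefficient and every $1\le M<\dim V^h$, there is a partition $\cS$ into at most $CM$ sets, not necessarily connected, such that
\[
 \kappa(P(V_\cS))\lesssim\beta_d(M)\inf_{\dim V_c\le M}\kappa(P(V_c)).
\]
Here $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Consider the network of the whole mesh, with the nodes on $\partial\Omega$ grounded and $\omega_x=a(\phi_x,\phi_x)$ at the others. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\|\cdot\|^2$ with respect to $a$. Since each element has $d+1$ vertices, $a(v,v)\le(d+1)\|v\|^2$. So the largest eigenvalue of $P(V_c)$ lies in $[1,d+2]$.

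We first recall the standard lower bound, cf.\ \cite{XZ}. If $\dim V_c\le M$, the span of the first $M+1$ eigenfunctions contains some $u\ne0$ with $P_cu=0$. Expanding in eigenfunctions gives
\[
 a(P(V_c)u,u)=\sum_xa(u,\phi_x)^2/\omega_x\le a(u,u)/\mu_{M+1}.
\]
Thus $\kappa(P(V_c))\ge\max\{1,\mu_{M+1}\}$.

Now take $\cS$ from Theorem~\ref{thm:net}. For $u\in V^h$, let $u_c\in V_\cS$ have the values $\overline u_S$, and split $u-u_c$ into its nodal components. Their energies add up to $\Var_\cS(u)$, and $a(u_c,u_c)\lesssim a(u,u)+\Var_\cS(u)$. By (\ref{eq:lions}), $\kappa(P(V_\cS))\lesssim1+\beta_d(M)\mu_{M+1}$.
\end{proof}

\section{Lower bounds in three dimensions}\label{sec:lower}

Let $\Omega$ be a cube divided into cubic subdomains of side $H$, one of which, $\Omega_1$, does not touch $\partial\Omega$. The mesh consists of cubic cells of side $h$, all divided in the same way into six tetrahedra. We build a hypercube graph inside $\Omega_1$. Noisy hypercubes serve a similar purpose for the Cheeger inequalities in \cite{LOT}.

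\begin{theorem}\label{thm:lower}
Let $M$ be sufficiently large, and let $H/h\ge M^{21}$. There is a coefficient such that, for every partition $\cS_1$ of $Y_1$ into at most $M^2$ sets and arbitrary partitions $\cS_2,\dots,\cS_N$,
\[
 \sup_{u}\frac{\Var_{\cS_1}(u)}{a_1(u,u)}\gtrsim\mu^*\log M,\qquad
 \kappa(P)\gtrsim\mu^*\frac{\log M}{\log\log M}.
\]
Here $\mu^*=1+\max_k\mu^k_{M+1}$, the supremum is over nonconstant $u\in V^h(\Omega_1)$, and $P$ is given by (\ref{eq:P}) and (\ref{eq:I0}).
\end{theorem}

\begin{proof}
\emph{Step 1: the hypercube.} Let $D=\lceil4e^2\ln M\rceil$. On $\{-1,1\}^D$, let $|y|$ be the Euclidean norm of a function $y$, and let $\cE_\square$ be the energy with unit edge weights. The products of $j$ distinct coordinates, called characters of degree $j$, form an orthogonal eigenbasis with eigenvalues $2j$. For large $M$, the number of characters of degree at most $D/300$ is at most $(300e)^{D/300}\le M$.

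Let $Q$ be the averaging projection of a partition of the hypercube into at most $M^2$ sets. We claim that for each integer $1\le j\le D/(2e^2)$, some character $y$ of degree $j$ satisfies
\begin{equation}\label{eq:char}
 |Qy|^2\le2^{-j}|y|^2 .
\end{equation}
The hypercontractive inequality \cite[Chapter~9]{OD} states that, for a set $S$ of relative size $p_S$ and $0<\theta\le1$,
\[
 \sum_y\theta^{\deg y}\Big(2^{-D}\sum_{v\in S}y_v\Big)^2\le p_S^{2/(1+\theta)},
\]
where $y$ runs over all characters. Divide by $p_S$, sum over $S$, and use concavity. This gives
\[
 \sum_{\deg y=j}\frac{|Qy|^2}{|y|^2}\le\theta^{-j}\sum_Sp_S^{(1-\theta)/(1+\theta)}\le\theta^{-j}M^{4\theta}.
\]
For $\theta=2e^2j/D$, the right hand side is at most $(D/(2j))^j\le2^{-j}\binom Dj$. This proves (\ref{eq:char}).

\emph{Step 2: the coefficient.} Scale and translate so that $h=1$ and $\Omega_1=(0,H)^3$, and name each cell by its lowest corner. Number the vertices of the hypercube by $v=1,\dots,2^D$ and its edges by $i=1,\dots,L$, where $L=D2^{D-1}$.

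The \emph{pin} of $v$ consists of the cells $(2v,1,z)$, $1\le z\le2L$, and one tetrahedron of the cell $(2v,1,0)$ that has a face in the top of that cell. We choose this tetrahedron in the same way for all $v$. The \emph{wire} of the $i$-th edge, with ends $v<v'$, consists of the cells $(2v,2,2i)$, $(2v',2,2i)$ and $(x,3,2i)$, $2v\le x\le2v'$.

These sets fit into $\Omega_1$, since $2L+2\le M^{21}$ for large $M$. The closed pins are pairwise disjoint, and so are the closed wires. A wire meets only the two pins of its edge. The pin of $v$ meets $\partial\Omega_1$ in a single node $x_v$, and the wires do not meet $\partial\Omega_1$.

Let $\gamma_i>0$ be the least Dirichlet integral over the $i$-th wire of a finite element function equal to $0$ on one of its pins and $1$ on the other. For a large parameter $t$, put $\alpha=t^2$ on the pins, $\alpha=t/\gamma_i$ on the $i$-th wire, and $\alpha=1$ elsewhere in $\Omega$. Below, constants in $O(\cdot)$ may depend on $M$ and the mesh, but not on $t$, the functions or the partitions. The nodes $x_v$ all have the same weight $\omega_*\asymp t^2$, and all other weights are $O(1)$.

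\emph{Step 3: the eigenvalue.} Let $u\in V^h(\Omega_1)$ with $a_1(u,u)=1$, and put $y_v=u(x_v)$. On the pin of $v$ we have $u-y_v=O(1/t)$. Replacing $u$ by $y_v$ at the nodes of each pin changes it by a function whose energy on the wires is $O(1/t)$. By the definition of $\gamma_i$, we obtain $t\,\cE_\square(y)\le2$ for large $t$.

Require $y$ to be orthogonal to the characters of degree at most $D/300$. These are at most $M$ conditions, and they exclude the constants. They give $|y|^2\le300/(tD)$. Since $\alpha\ge1$, also $\max|u|=O(1)$. Therefore $\|u\|_1^2=\omega_*|y|^2+O(1)$. In the other subdomains $\mu^k_{M+1}=O(1)$. So for large $t$,
\begin{equation}\label{eq:mustar}
 \mu^*\lesssim t/D .
\end{equation}

\emph{Step 4: test functions.} Given $y$, let $u_y\in V^h$ equal $y_v$ on the pin of $v$, have least energy on each wire, and vanish at all other nodes. Then
\[
 a_1(u_y,u_y)\le a(u_y,u_y)=t\,\cE_\square(y)+O(|y|^2).
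\]
Through the nodes $x_v$, the partition $\cS_1$ induces a partition of the hypercube. Let $Q$ be its projection. We have $\Var_{\cS_1}(u_y)\ge\omega_*|y-Qy|^2$. For the character given by (\ref{eq:char}) with $j=1$, this yields $\Var_{\cS_1}(u_y)\gtrsim t\,a_1(u_y,u_y)$. With (\ref{eq:mustar}), the first assertion follows.

For the second, take $y$ from (\ref{eq:char}) with $j=\lceil\log_2D\rceil$, and put $y'=y-Qy$. Then $|y'|^2\ge|y|^2/2$ and
\[
 \cE_\square(y')\le2\,\cE_\square(y)+4D\,|Qy|^2\le(4j+4)|y|^2 .
\]
All averages of $u=u_{y'}$ over the sets of $\cS_1$ vanish, so $I_0u=u^\partial$ on $\overline\Omega_1$. The splitting of $u$ is unique, and so (\ref{eq:lions}) and (\ref{eq:zero}) give
\[
 a(P^{-1}u,u)\ge a(I_0u,I_0u)\gtrsim\omega_*|y'|^2\gtrsim\frac t{\log D}\,a(u,u).
\]
The largest eigenvalue of $P$ is at least one. Hence $\kappa(P)\gtrsim t/\log D\gtrsim\mu^*D/\log D$.
\end{proof}

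\medskip
The factor $\beta$ in Theorem~\ref{thm:net} is therefore of the right order, even if $M^2$ sets are allowed. For the preconditioner of Theorem~\ref{thm:cond} in three dimensions, a factor $\log\log M$ remains between our upper and lower bounds.

\end{document}
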